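# When Do Tokens Count as Samples? Necessary and Sufficient Conditions for Stationary Autoregressive Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for next-token prediction can scale with the number of tokens when the data mix, or can be rephrased, within each latent task. We prove a converse. For an arbitrary stationary source, define the task as the tail $\sigma$-field. Let $\Delta$ measure the fraction of a long continuation that must be rewritten when its past is exchanged for another past of the same task. Given $N=e^{o(T)}$ sequences of length $T$, empirical risk minimization is consistent for every stable class of entropy $o(NT)$ **if and only if** $\Delta=0$ and the mixture of training tasks approaches the true mixture in transport distance. We also bound the worst-case learning curve of every source from both sides, with universal constants, and classify sources by the number of sequences they require. A simple in-context recall process requires exponentially many.

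## 1 Introduction

Language models are trained on many more tokens than documents, and their size is usually weighed against the token count. Yet the tokens of a document are strongly dependent. In-context learning relies on this dependence, since the whole document carries information about one latent task [Xie et al., 2022]. It is therefore unclear when a token should count as a sample.

Existing answers are sufficient conditions. Classical results assume mixing [Yu, 1994, Mohri and Rostamizadeh, 2010]. Li et al. [2023] treat stable in-context learners on i.i.d. tasks and dynamical systems. Yüksel and Flammarion [2025a] allow unbounded memory, require mixing only within each task, and offer *rephrasability* as an alternative to mixing. They suggest that decomposition into simple tasks is what makes a complex process efficiently learnable. These results leave open whether any such structure is necessary, and what the tasks are when no decomposition is supplied.

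We answer both questions for all stationary sources. There is a canonical decomposition into tasks, and token-level generalization can fail in exactly two ways: the tasks are not approximately rephrasable, or the training tasks do not represent the population. The main step turns any failure of rephrasability into a stable model of low capacity that recognizes its own training sequences, even when there are exponentially many of them.

## 2 Problem Setting

**Data.** Let $\mathcal D$ be a dictionary of $d\ge2$ tokens. A *source* is a stationary process $X=(X_t)_{t\in\mathbb Z}$ with values in $\mathcal D$. We do not assume ergodicity, mixing or finite order. The learner sees tokens $1,\dots,T$ of independent copies $X^{(1)},\dots,X^{(N)}$. For $g:\mathcal D^T\to\mathbb R$, write

$$Pg=\mathbb E\,g(X_{1:T}),\qquad P_Ng=\frac1N\sum_{j=1}^N g(X^{(j)}_{1:T}).$$

**Function class.** A model $f$ maps prefixes to logits in $\mathbb R^d$. It is *$(K,B)$-stable* if its logits lie in $[-B,B]$ and

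$$\sum_{t=1}^T\|f(x_{<t})-f(y_{<t})\|_\infty\le K$$

whenever $x,y\in\mathcal D^T$ differ in one token. These are the assumptions of Yüksel and Flammarion [2025a], whose use of the Euclidean norm changes $K$ by at most a factor $\sqrt d$. We work with finite classes $\mathcal F$ and call $\log|\mathcal F|$ the entropy. The upper bounds extend to infinite classes by covering.

**Generalization errors.** Let $\ell_f(x)=-\frac1T\sum_t\log\operatorname{softmax}(f(x_{<t}))_{x_t}$. Set $\mathcal L_{\rm train}(f)=P_N\ell_f$ and $\mathcal L_{\rm out}(f)=P\ell_f$. Empirical risk minimization (ERM) returns a minimizer $\hat f$ of $\mathcal L_{\rm train}$. Define

$$\operatorname{Gap}_{K,B}(N,T,C)=\sup_{\mathcal F}\ \mathbb E\max_{f\in\mathcal F}\big[\mathcal L_{\rm out}(f)-\mathcal L_{\rm train}(f)\big],$$

where $\mathcal F$ ranges over classes of $(K,B)$-stable models with entropy at most $C$.

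**Definition 2.1** (Token-learnability). *A source is token-learnable along a sequence $(N_T)$ if $\operatorname{Gap}_{K,B}(N_T,T,C_T)\to0$ as $T\to\infty$, for all fixed $K,B$ and all $C_T=o(N_TT)$.*

Independence of the sequences alone gives this only for $C_T=o(N_T)$.

**Transport distance.** Equip $\mathcal D^m$ with the Hamming distance divided by $m$. Let $\mathrm{Lip}_m$ be the set of 1-Lipschitz functions $\mathcal D^m\to[0,1]$. The transport distance $\bar d(\mu,\nu)$ is the least expected distance under a coupling of $\mu$ and $\nu$. By duality, it equals $\max_{g\in\mathrm{Lip}_m}(\mu g-\nu g)$.

## 3 Learning Stationary Processes

Let $\mathcal H_t=\sigma(X_s:s\le t)$ be the history up to time $t$.

**Definition 3.1** (Task). *The task is $\mathcal T=\bigcap_t\mathcal H_t$. We write $p^{\mathcal T}_m$ for the conditional law of $X_{1:m}$ given $\mathcal T$.*

The task consists of everything that can be inferred from an arbitrarily remote past. In a mixture of distinct mixing Markov chains, it is the identity of the chain.

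**Definition 3.2** (Rephrasing cost). *Let*

$$\Delta_m=\mathbb E\,\bar d\big(\operatorname{Law}(X_{1:m}\mid\mathcal H_0),\,p^{\mathcal T}_m\big),\qquad\Delta=\inf_{m\ge1}\Delta_m .$$

Up to a factor two, $\Delta_m$ is the fraction of a continuation that must be rewritten to fit an independent past of the same task.

**Definition 3.3** (Task sampling error). *Let $p^\star_N$ be the average of the laws $p^{\mathcal T}_T$ of the $N$ training sequences, and let $p^\star_\infty$ be the law of $X_{1:T}$. Set $\tau(N,T)=\mathbb E\,\bar d(p^\star_N,p^\star_\infty)$.*

### 3.1 Necessary and sufficient conditions

**Theorem 3.4** (Characterization). *Fix a source and a sequence $(N_T)$ with $\log N_T=o(T)$. The following are equivalent.*

1. *The source is token-learnable along $(N_T)$.*
2. *For all $K,B$ and all $(K,B)$-stable classes $\mathcal F_T$ of entropy $o(N_TT)$, ERM satisfies $\mathbb E\,\mathcal L_{\rm out}(\hat f)-\min_{\mathcal F_T}\mathcal L_{\rm out}\to0$.*
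3. *$\Delta=0$ and $\tau(N_T,T)\to0$.*

The theorem covers fixed $N$ and every polynomial relation between $N$ and $T$. It holds however ERM breaks ties.

Following Yüksel and Flammarion [2025a], call a law on $\mathcal D^T$ *$r$-rephrasable* if, for any two possible prefixes differing only in their last token, the continuations can be coupled with at most $r$ differing tokens in expectation.

**Proposition 3.5** (Rephrasable approximation). *We have $\Delta=0$ if and only if, for every $\epsilon>0$, there is an $r$ with the following property. For all large $T$, some $\mathcal T$-measurable $r$-rephrasable law $q$ satisfies $\mathbb E\,\bar d(p^{\mathcal T}_T,q)\le\epsilon$. When $\Delta=0$, one can take $q$ to have independent blocks of length $r+1$.*

Thus task-wise rephrasability is necessary, up to editing an arbitrarily small fraction of the tokens.

### 3.2 Learning curves

The rate depends on how far a Lipschitz statistic can be biased using a given amount of information per token.

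**Definition 3.6** (Selection profile). *A selector of length $m$ is a finitely valued random function $F\in\mathrm{Lip}_m$, defined jointly with $X$. Its rate is the conditional mutual information $I(F;X_{1:m}\mid\mathcal T)$ divided by $m$. Its advantage is $\mathbb E[F(X_{1:m})-p^{\mathcal T}_mF]$. Let $\Gamma(\kappa)$ be the supremum of the advantage over selectors of any length and rate at most $\kappa$.*

**Theorem 3.7** (Learning curve). *For every source and all $N,T,C$,*

$$\operatorname{Gap}_{K,B}(N,T,C)\le2(K+B)\left[\Gamma\!\left(\frac C{NT}\right)+\tau(N,T)\right].\tag{1}$$

*If $N_T\to\infty$ and $\log N_T=o(T)$, then for every $\kappa>0$,*

$$\operatorname{Gap}_{1,1}(N_T,T,\kappa N_TT)\ge\frac1{20}\Big[\Gamma(\kappa)+\tau(N_T,\lceil T/2\rceil)\Big]-o(1).\tag{2}$$

*Moreover, for all $\kappa>0$ and $m\ge1$,*

$$\Delta\le\Gamma(\kappa)\le2\Delta_m+\sqrt{m\kappa/2}.\tag{3}$$

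Once the task sampling error vanishes, $\Gamma$ is the worst-case learning curve up to universal constants. Although it is defined from one sequence, it governs every diverging, subexponential number of sequences.

**Corollary 3.8** (Rates). *Let $0<\kappa\le1$.*

1. *If $p^{\mathcal T}_T$ is almost surely $r$-rephrasable for every $T$, then $\Gamma(\kappa)\le(r+1)\sqrt{\kappa/2}$.*
2. *Unless the task determines $X_1$, there is a $c>0$ depending on the source such that $\Gamma(\kappa)\ge c\sqrt\kappa$.*
3. *If $Y_m$ is the frequency of a fixed token in $X_{1:m}$, then $\Gamma((\log2)/m)\ge\mathbb E\,|Y_m-\mathbb E[Y_m\mid\mathcal T]|$.*

In particular, suppose that within-task token frequencies fluctuate at order $m^{-\beta}$ with $\beta<1/2$. Then the worst-case gap is at least of order $(C/NT)^\beta$ in the regime of (2), and the usual square-root rate is unattainable.

## 4 Learning Unseen Tasks

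We next determine how many sequences a source needs. Let $S$ be the shift, $(SX)_t=X_{t+1}$. Call the task *almost periodic* if $L^2(\mathcal T)$ is the closed span of eigenfunctions of $g\mapsto g\circ S$. A task that does not change with time is an example.

**Theorem 4.1** (Number of sequences).

1. *For any fixed $N$, a source is token-learnable along $N_T\equiv N$ if and only if $\Delta=0$ and $\mathcal T$ is trivial.*
2. *It is token-learnable along every $N_T\to\infty$ if and only if $\Delta=0$ and the task is almost periodic.*
3. *It is token-learnable along some $N_T=e^{o(T)}$ if and only if $\Delta=0$. In that case, $\log N_T/(1+I(X_{1:T};\mathcal T))\to\infty$ suffices.*
4. *Every source is token-learnable along $N_T\ge e^{cT}$, for any $c>0$.*

The four levels are distinct. An i.i.d. source lies at the first, and a nontrivial mixture of mixing Markov chains lies at the second.

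For the third, draw $\omega\in(0,\pi)$ and $\phi\in(0,2\pi)$ independently and uniformly, and emit independent bits with means $\frac12+\frac14\cos(\omega t+\phi)$. The task is $(\omega,\phi)$, so $\Delta=0$. The shifts of $\cos\phi$ are orthogonal, so the task is not almost periodic. Longer contexts therefore demand more training tasks, although the tokens are independent within each task.

For the fourth, color the integers with independent fair bits and run a simple random walk on them. Each token reports the current color and the next step, so prediction requires recalling colors from the context. This source has trivial $\mathcal T$ [Meilijson, 1974] and is not very weak Bernoulli [Kalikow, 1982], which in our notation means $\Delta>0$. It has a single task, yet no subexponential number of sequences makes it token-learnable. Section C shows that ERM fails on it even when the class is nearly well-specified.

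# A Organization of the appendix

- Sections B to D contain related work, an extension and a discussion.
- Section E collects standard tools.
- Section F proves (3), Proposition 3.5 and Corollary 3.8.
- Section G bounds the gap for Lipschitz functions and contains the main construction.
- Section H passes to next-token models and proves Theorems 3.4, 3.7 and C.1.
- Section I proves Theorem 4.1.

# B Related Work

The closest work is Yüksel and Flammarion [2025a], building on Yüksel and Flammarion [2025b] and Li et al. [2023]. We take stability, rephrasability and the comparison of $p^\star_N$ with $p^\star_\infty$ from that work. Kavian et al. [2026] give information-theoretic upper bounds for Markov data. Xu et al. [2026] give sequence-level lower bounds for worst-case pairs of sources and classes. Our lower bounds apply to each individual source and use only stable models.

Adams and Nobel [2010] show that ergodicity suffices for a fixed VC class. Our classes read the whole sequence and grow with the data, and ergodicity is then insufficient. Shalizi and Kontorovich [2013] advocate conditioning on the mixture component. Bubeck and Sellke [2021] bound the generalization gap of Lipschitz classes under mixtures of concentrated measures. Our upper bound combines this kind of decomposition with the information method of Russo and Zou [2016].

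The condition $\Delta=0$ comes from ergodic theory. With a trivial task, it is the very weak Bernoulli property, which characterizes processes isomorphic to i.i.d. ones [Ornstein, 1974, Ornstein and Weiss, 1974]. The conditional theory is due to Thouvenot [1975]. The equivalence with block independence and with concentration of a single sample is known [Shields, 1979, Marton and Shields, 1994, Austin, 2018], and Section F gives a short quantitative version of these arguments. The second part of Theorem 4.1 parallels the bounded-complexity theorem of Ferenczi [1997], and the fourth follows from a theorem of Austin [2018].

Our contribution is the converse for learning from many sequences, together with the resulting learning curve and classification. A failure of concentration in one sample could average out over $N$ samples, as it does for a finite mixture. Lemma G.2 shows that a failure which survives conditioning on $\mathcal T$ does not average out for any subexponential $N$. Its test resembles the tracing attacks of Dwork et al. [2015].

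# C Extension to Nearly Well-specified Classes

Let $h=\lim_m H(X_{1:m})/m$ be the entropy rate. Every model has $\mathcal L_{\rm out}\ge h$.

**Theorem C.1** (Failure near well-specification). *Suppose that $\mathcal T$ is trivial and $\Delta>0$. For every $\epsilon>0$ there are $K,B$ with the following property. For every $N_T=e^{o(T)}$, there are $(K,B)$-stable classes of entropy $o(N_TT)$ such that, for large $T$,*

$$\min_{f\in\mathcal F_T}\mathcal L_{\rm out}(f)\le h+\epsilon,$$

*while $\mathcal L_{\rm out}(\hat f)\ge h+1$ with probability tending to one.*

# D Discussion

**In-context generalization.** Yüksel and Flammarion [2025a] conjecture that increasing $T$ at fixed $N$ biases the learner toward $p^\star_\infty$. By Theorems 3.4 and 4.1, stability and limited capacity alone cannot guarantee consistency at fixed $N$ when there is more than one task. The conjecture remains open for particular architectures.

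**Other learners.** The necessity statements concern ERM and uniform convergence, in the worst case over stable classes. They do not apply to all learners. A Bayesian mixture that keeps updating on the test sequence has expected excess loss at most $C/(NT)$ by the classical progressive mixture argument [Yang and Barron, 1999]. That predictor generally lies outside the class and need not be stable.

**Scope.** Stationarity models windows cut at random offsets from long documents. The upper bounds hold at every sample size, whereas the lower bounds are asymptotic in $T$. The halved horizon in (2) appears because a causal model needs later tokens on which to act after recognizing a sequence.

# E Preliminaries

Optimal couplings and dual functions solve finite linear programs, so we choose them measurably. Dual functions are chosen among the finitely many vertices of $\mathrm{Lip}_m$.

### E.1 Concentration and information

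We use three standard facts.

- A sum of martingale differences lying in predictable intervals of lengths $c_i$ is sub-Gaussian with variance proxy $\frac14\sum_ic_i^2$.
- The expected maximum of $k$ centered variables with proxy $s^2$ is at most $\sqrt{2s^2\log k}$.
- If $g$ has proxy $s^2$ under $\mu$, then $\nu g-\mu g\le\sqrt{2s^2\,\mathrm{KL}(\nu\|\mu)}$.

The chain rule and stationarity give $H(X_{1:m}\mid\mathcal H_0)=mh$. Hence

$$I_m:=I(X_{1:m};\mathcal H_0)=H(X_{1:m})-mh=o(m).\tag{4}$$

Since $\mathcal T\subset\mathcal H_0$, both $I(X_{1:m};\mathcal T)$ and $I(X_{1:m};\mathcal H_0\mid\mathcal T)$ are at most $I_m$.

For a finitely valued $A$ and any $U$, the information density is $\imath=\log[\mathbb P(A\mid U)/\mathbb P(A)]$, evaluated at the realized values. It has mean $I(A;U)$ and satisfies $\mathbb P(\imath<-s)\le e^{-s}$. Markov's inequality gives

$$\mathbb P(\imath>a)\le\frac{I(A;U)+1}{a}\qquad(a>0).\tag{5}$$

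### E.2 Discretization

The next lemma converts information into class size by rejection sampling, as in Harsha et al. [2010].

**Lemma E.1.** *Let $U$ be defined jointly with the training set, with information density $\imath$. Let $g_U:\mathcal D^T\to[0,1]$. For every integer $M\ge1$ and $a>0$, there are fixed values $u_1,\dots,u_M$ such that*

$$\mathbb E\max_i(P_N-P)g_{u_i}\ge\mathbb E(P_N-P)g_U-4\,\mathbb P(\imath>a)-2e^{-Me^{-a}}.$$

*Proof.* Draw the $u_i$ independently from the marginal law of $U$. Fix a training set, and let $\epsilon$ be the conditional probability that $\imath>a$. The conditional law of $U$ has density $e^\imath$ with respect to its marginal. Accept each $u_i$ with probability $e^{\imath-a}\mathbf 1\{\imath\le a\}$, and output the first accepted value, or $u_1$ if there is none.

An accepted value has a law within total variation $\epsilon$ of the conditional law of $U$. By convexity, the probability that none is accepted is at most

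$$e^{-Me^{-a}(1-\epsilon)}\le\epsilon+e^{-Me^{-a}}.$$

The output is therefore within total variation $2\epsilon+e^{-Me^{-a}}$ of that conditional law. Since $(P_N-P)g\in[-1,1]$, the claim holds on average over the $u_i$, and hence for some choice of them. □

# F Generalization within a task

The rate and advantage of a selector depend only on its conditional law given $\sigma(X_{1:m})\vee\mathcal T$. We may therefore write $F=\varphi(X,V)$, where $V$ is an independent uniform variable and $\varphi$ depends on $X$ only through this $\sigma$-field. Let $x_{[b]}=x_{(b-1)m+1:bm}$ denote the $b$-th block. With independent copies $V_b$ of $V$, define

$$F_b=\varphi(S^{(b-1)m}X,V_b).$$

The shift preserves $\mathcal T$. Thus $F_b$ has the same rate and advantage on block $b$ as $F$ has on the first block.

**Lemma F.1** (Repetition). *If $F$ has rate at most $\kappa$ and $T\ge nm$, then $I(F_1,\dots,F_n;X_{1:T}\mid\mathcal T)\le\kappa nm$. In particular, $x\mapsto\frac1n\sum_bF_b(x_{[b]})$ is a selector of length $nm$ with rate at most $\kappa$ and the same advantage as $F$.*

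*Proof.* The joint entropy of the $F_b$ given $\mathcal T$ is at most $\sum_bH(F_b\mid\mathcal T)$. By conditional independence, their joint entropy given $X_{1:T}$ and $\mathcal T$ equals $\sum_bH(F_b\mid X_{[b]},\mathcal T)$. Subtract the second quantity from the first. □

**Lemma F.2** (Independent blocks). *Let $q$ be the law on $\mathcal D^T$ with independent blocks of length $m$, the last possibly shorter, and the same block marginals as $p^{\mathcal T}_T$. Then $\mathbb E\,\bar d(p^{\mathcal T}_T,q)\le\Delta_m+m/T$.*

*Proof.* For each $b$, take an optimal coupling of $\operatorname{Law}(X_{[b]}\mid\mathcal H_{(b-1)m})$ and $\operatorname{Law}(X_{[b]}\mid\mathcal T)$. Use it, with fresh randomness, to generate $Y_{[b]}$ from $X_{[b]}$.

Given $\mathcal H_{(b-1)m}$ and the earlier blocks of $Y$, the block $Y_{[b]}$ has law $\operatorname{Law}(X_{[b]}\mid\mathcal T)$. Hence the blocks of $Y$ are independent given $\mathcal T$. By stationarity, each block has $m\Delta_m$ mismatches in expectation. Generate $\lceil T/m\rceil$ blocks and truncate. □

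**Lemma F.3** (Concentrated approximation). *Let $q$ be a $\mathcal T$-measurable law with $\mathbb E\,\bar d(p^{\mathcal T}_T,q)\le\epsilon$. Suppose every $g\in\mathrm{Lip}_T$ has variance proxy $v/(4T)$ under $q$. Then every selector of length $T$ and rate at most $\kappa$ has advantage at most $2\epsilon+\sqrt{v\kappa/2}$.*

*Proof.* Given $\mathcal T$, generate $Y\sim q$ from $X_{1:T}$ using an optimal coupling and fresh randomness. The advantage is at most $2\epsilon+\mathbb E[F(Y)-qF]$. Data processing gives $I(F;Y\mid\mathcal T)\le\kappa T$. Apply the third fact of Section E.1 conditionally on $F$ and $\mathcal T$, and then Jensen's inequality. □

The Doob martingale over blocks gives $v=m$ for the law in Lemma F.2. The Doob martingale over tokens gives $v=(r+1)^2$ for an $r$-rephrasable law.

**Proof of (3).** By Lemma F.1, it suffices to bound the advantage of arbitrarily long selectors. Lemmas F.2 and F.3 then give the upper bound.

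For the lower bound, let $F$ attain the dual formula for $\bar d(\operatorname{Law}(X_{1:m}\mid\mathcal H_0),p^{\mathcal T}_m)$. This selector is $\mathcal H_0$-measurable and has advantage $\Delta_m\ge\Delta$. Its rate is at most $I_m/m$, which is below $\kappa$ for large $m$ by (4). □

**Proof of Proposition 3.5.** If $\Delta=0$, apply Lemma F.2, whose law $q$ is $(m-1)$-rephrasable. Conversely, Lemmas F.1 and F.3 give $\Delta\le\Gamma(\kappa)\le2\epsilon+(r+1)\sqrt{\kappa/2}$. Let $\kappa\to0$ and then $\epsilon\to0$. □

**Proof of Corollary 3.8.** The first part is Lemma F.3 with $\epsilon=0$.

For the second, choose a token $a$ with $c=\mathbb E[p^{\mathcal T}_1(a)(1-p^{\mathcal T}_1(a))]>0$. Let $F=\mathbf 1_a$ with probability $(1+\sqrt\kappa\,\mathbf 1\{X_1=a\})/2$, and let $F=1-\mathbf 1_a$ otherwise. The advantage is $c\sqrt\kappa$. Each conditional law of $F$ has divergence at most $\kappa$ from a fair coin, so the rate is at most $\kappa$.

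For the third, select the frequency function when $Y_m\ge\mathbb E[Y_m\mid\mathcal T]$, and one minus that function otherwise. This uses at most $\log2$ nats. □

# G Generalization with independent sequences

We first study Lipschitz functions in place of losses. Define

$$G(N,T,C)=\sup_{\mathcal A\subset\mathrm{Lip}_T,\ |\mathcal A|\le e^C}\mathbb E\max_{g\in\mathcal A}(P_N-P)g .$$

Replacing $g$ by $1-g$ shows that the sign of $P_N-P$ does not matter.

### G.1 Upper bound

**Lemma G.1.** $G(N,T,C)\le\Gamma(C/(NT))+\tau(N,T)$.

*Proof.* Let $F$ be the maximizing function, and write

$$(P_N-P)F=(P_N-p^\star_N)F+(p^\star_N-p^\star_\infty)F .$$

The second term has mean at most $\tau(N,T)$. Let $J$ be an independent uniform index in $\{1,\dots,N\}$. The mean of the first term is the advantage of $F$ as a selector for $X^{(J)}$. Since the sequences are independent,

$$I(F;X^{(J)})\le\frac1N\sum_jI(F;X^{(j)})\le\frac{H(F)}N\le\frac CN .$$

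By the chain rule, this selector has rate at most $C/(NT)$. □

### G.2 Recognizing the training sequences

We repeat a selector along a sequence and center it by its conditional mean given the task. The resulting score keeps its advantage on the sequence that produced it. On any fixed sequence, it is nearly a sum of martingale differences.

**Lemma G.2** (Recognition). *Let $F$ be a selector of length $m$, rate at most $\kappa$ and advantage $\gamma$. For every $\epsilon>0$ there is an integer $L$ with the following property. For all $T\ge m$, with $n=\lfloor T/m\rfloor$, there is a random function $\Lambda:\mathcal D^T\to[-1,1]$, defined jointly with $X$, such that:*

1. *Changing one input token changes $\Lambda$ by at most $2/(nm)$.*
2. *$I(\Lambda;X_{1:T})\le\kappa T+I_T+\log2$.*
3. *$\mathbb E\,\Lambda(X_{1:T})\ge\gamma-\epsilon$.*
4. *For independent copies $\Lambda_1,\dots,\Lambda_N$ and every fixed $x\in\mathcal D^T$,*

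$$\mathbb E\max\{0,\Lambda_1(x),\dots,\Lambda_N(x)\}\le\epsilon+\sqrt{\frac{L\log(N+1)}{2n}} .$$

*Proof.* View $F_b$ as a random vector indexed by $\mathcal D^m$. Set

$$\bar F_b=\mathbb E[F_b\mid\mathcal T],\qquad \bar F^L_b=\mathbb E[F_b\mid\mathcal H_{(b-L)m}].$$

Both belong to the convex set $\mathrm{Lip}_m$. By backward martingale convergence and stationarity, we can fix $L\ge1$ such that $\mathbb E\|\bar F^L_b-\bar F_b\|_\infty\le\epsilon^2$ for every $b$. Define

$$R=\frac1n\sum_{b=1}^n\|\bar F^L_b-\bar F_b\|_\infty,\qquad\Lambda(x)=\mathbf 1\{R\le\epsilon\}\cdot\frac1n\sum_{b=1}^n(F_b-\bar F_b)(x_{[b]}).\tag{6}$$

Property 1 is immediate. The function $\Lambda$ is determined by the task, by $F_1,\dots,F_n$ and by the bit $\mathbf 1\{R\le\epsilon\}$. The chain rule, (4) and Lemma F.1 give property 2.

Conditioning on $\mathcal T$ gives

$$\mathbb E\,\bar F_1(X_{1:m})=\mathbb E\,p^{\mathcal T}_m\bar F_1=\mathbb E\,p^{\mathcal T}_mF_1 .$$

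Thus each summand of (6), evaluated at $X$, has mean $\gamma$. Markov's inequality gives $\mathbb P(R>\epsilon)\le\epsilon$, and property 3 follows.

For property 4, fix $x$ and set

$$Q(x)=\frac1n\sum_{b=1}^n(F_b-\bar F^L_b)(x_{[b]}).$$

By (6), we always have $\Lambda(x)\le\max\{0,Q(x)\}+\epsilon$.

Let $\tilde{\mathcal H}_b=\mathcal H_{bm}\vee\sigma(V_{b'}:b'\le b)$. The function $F_b$ is $\tilde{\mathcal H}_b$-measurable because $\mathcal T\subset\mathcal H_{bm}$. Independence of the $V_b$ gives $\mathbb E[F_b\mid\tilde{\mathcal H}_{b-L}]=\bar F^L_b$. Within each residue class modulo $L$, the terms $(F_b-\bar F^L_b)(x_{[b]})$ are therefore martingale differences in predictable intervals of length one.

Let $n_1,\dots,n_L$ be the sizes of these classes. Hölder's inequality gives, for every real $s$,

$$\mathbb E\,e^{sQ(x)}\le\prod_{i=1}^L\exp\left(\frac{s^2L^2n_i}{8n^2}\right)^{1/L}=\exp\left(\frac{s^2L}{8n}\right).$$

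So $Q(x)$ has variance proxy $L/(4n)$. Apply the maximal inequality to $N$ copies of $Q(x)$ and the constant zero. □

### G.3 Lower bound

**Lemma G.3.** *Fix $\kappa>0$. Consider any sequence of pairs $(N,T)$ with $T\to\infty$ and $\log N=o(T)$, and write $G=G(N,T,\kappa NT)$. Then:*

1. *$G\ge\tau(N,T)-o(1)$.*
2. *$\liminf G\ge\Delta/2$.*
3. *If $N\to\infty$, then $\liminf G\ge\Gamma(\kappa')/2$ for every $0<\kappa'<\kappa$.*

*Proof.* We apply Lemma E.1 with $M=\lfloor e^{\kappa NT}\rfloor$ and $a=\kappa''NT$, where $0<\kappa''<\kappa$. Its last error term then vanishes.

For part 1, let $g_U=U$ attain the dual formula for $\bar d(p^\star_N,p^\star_\infty)$. It depends only on the training tasks, so $\mathbb E(P_N-P)g_U=\tau(N,T)$. Its mutual information with the training set is at most $NI_T=o(NT)$. By (5), $\mathbb P(\imath>a)\to0$.

For parts 2 and 3, fix a selector of rate at most $\kappa'$ and advantage $\gamma$. Construct $\Lambda_j$ from $X^{(j)}$ by Lemma G.2, independently for each $j$. Set

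$$U=(\Lambda_1,\dots,\Lambda_N),\qquad\Phi=\max\{0,\Lambda_1,\dots,\Lambda_N\},\qquad g_U=\frac{nm}{2T}\,\Phi\in\mathrm{Lip}_T .$$

Since $\Phi\ge\Lambda_j$, property 3 gives $\mathbb E\,P_N\Phi\ge\gamma-\epsilon$. Property 4 gives $\mathbb E\,P\Phi\le\epsilon+o(1)$. Hence

$$\mathbb E(P_N-P)g_U\ge\gamma/2-\epsilon-o(1).$$

The information density is a sum of $N$ i.i.d. terms $\imath_j$, each with mean at most $\kappa'T+o(T)$.

For part 2, take $\kappa''=\kappa/2$. By (5), $\mathbb P(\imath>a)\le2\kappa'/\kappa+o(1)$. Letting $\epsilon\to0$ and optimizing over the selector gives $\liminf G\ge\Gamma(\kappa')/2-8\kappa'/\kappa$. Use $\Gamma(\kappa')\ge\Delta$ and let $\kappa'\to0$.

For part 3, take $\kappa'<\kappa''<\kappa$. We have $\imath_j\le-\log p^\star_\infty(X^{(j)}_{1:T})$, which exceeds $T\log d+s$ with probability at most $e^{-s}$. Together with the lower tail bound in Section E.1, this gives $\mathbb E\,\imath_j^2=O(T^2)$. Chebyshev's inequality gives $\mathbb P(\imath>a)=O(1/N)$. Let $\epsilon\to0$ and optimize over the selector. □

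# H From Lipschitz functions to next-token models

### H.1 Two reductions

For a $(K,B)$-stable model, changing one token changes its own loss by at most $2B$. It changes the later losses by at most $2K$ in total, because cross-entropy is 2-Lipschitz in the sup norm of the logits. Up to an additive constant, $\ell_f/(2(K+B))$ thus belongs to $\mathrm{Lip}_T$, and

$$\operatorname{Gap}_{K,B}(N,T,C)\le2(K+B)\,G(N,T,C).\tag{7}$$

Conversely, a stable model can evaluate a Lipschitz function on the first part of a sequence and express its value as a loss on the second part.

**Lemma H.1** (Realization). *Let $T=T_1+T_2$ with $1\le T_2\le T_1$. There are a constant $\lambda\in[0.3,0.5]$, a function $e\ge0$ with $Pe\le3/\sqrt T$, and $(1,1)$-stable models $f_g$ for $g\in\mathrm{Lip}_{T_1}$, such that for all $g$ and $x$,*

$$\Big|\ell_{f_g}(x)-\log d-\lambda\frac{T_2}T\,g(x_{1:T_1})\Big|\le e(x).$$

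*Proof.* Let $\zeta\in\{-1,0,1\}^d$ have $\lfloor d/2\rfloor$ entries of each nonzero sign. Set $\lambda=\log(\frac1d\sum_a\exp\zeta_a)$. It lies between $\log((1+2\cosh1)/3)>0.3$ and $\log\cosh1<0.5$.

Fix signs $\xi_1,\dots,\xi_{T_2}$. The model $f_g$ outputs $\xi_i\zeta$ at position $T_1+i$ if $1\le i\le T_2\,g(x_{1:T_1})$, and zero logits at all other positions. An edit changes $T_2g$ by at most one, so it changes at most one output. The model is therefore $(1,1)$-stable.

The loss at a position with logits $\xi_i\zeta$ is $\log d+\lambda-\xi_i\zeta_{x_{T_1+i}}$, and it is $\log d$ elsewhere. The claimed inequality holds with

$$e(x)=\frac1T\Big(1+\max_{k\le T_2}\Big|\sum_{i\le k}\xi_i\zeta_{x_{T_1+i}}\Big|\Big).$$

For independent uniform signs, Doob's inequality gives $\mathbb E_\xi\,Pe\le(1+2\sqrt T)/T$. Fix signs that satisfy this bound. □

### H.2 Proof of Theorem 3.7

Inequality (1) follows from (7) and Lemma G.1, and (3) was proved in Section F. For (2), take $T_1=\lceil T/2\rceil$. For large $T$, we have $\kappa N_TT\ge\frac32\kappa N_TT_1$. Parts 1 and 3 of Lemma G.3 give

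$$G(N_T,T_1,\kappa N_TT)\ge\max\{\Gamma(\kappa)/2,\ \tau(N_T,T_1)\}-o(1)\ge\frac{\Gamma(\kappa)+\tau(N_T,T_1)}3-o(1).$$

By Lemma H.1, $\operatorname{Gap}_{1,1}$ is at least $\lambda T_2/T$ times the left side, minus $6/\sqrt T$. Since $\lambda T_2/T\ge0.15-o(1)$, inequality (2) follows. □

### H.3 Proof of Theorem 3.4

**3 implies 1.** If $\Delta=0$, then (3) gives $\Gamma(\kappa)\to0$ as $\kappa\to0$. Apply (1).

**1 implies 2.** Let $f^\star$ minimize $\mathcal L_{\rm out}$. Then $\mathbb E\,\mathcal L_{\rm train}(\hat f)\le\mathbb E\,\mathcal L_{\rm train}(f^\star)=\mathcal L_{\rm out}(f^\star)$. The expected excess loss is therefore at most the gap.

**2 implies 3.** Suppose that 3 fails. If $\Delta>0$, set $\alpha=1/2$. Otherwise, choose $\alpha\in(0,1/2]$ and restrict to a subsequence on which $\tau(N_T,T)\ge2\alpha$. Set $T_2=\lfloor\alpha T\rfloor$ and $T_1=T-T_2$. Any coupling of prefixes extends to full sequences, so $\tau(N_T,T_1)\ge\tau(N_T,T)-\alpha$.

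In either case, Lemma G.3 provides a $\gamma\in(0,1)$ such that $\liminf G(N_T,T_1,\kappa N_TT_1)>\gamma$ for every $\kappa>0$. Letting $\kappa$ decrease slowly with $T$ gives sets $\mathcal A_T\subset\mathrm{Lip}_{T_1}$ with

$$\log|\mathcal A_T|=o(N_TT),\qquad\mathbb E\max_{g\in\mathcal A_T}(P-P_N)g\ge\gamma .$$

The maximum is at most one, so it is at least $\gamma/2$ with probability at least $\gamma/2$.

Replace each $g$ by $g'=(1+g-Pg)/2$, which has mean $1/2$. Add the constant function $g_0=1/2-\gamma/8$. Let $\mathcal F_T$ consist of the corresponding models from Lemma H.1.

On the event above, some $g'$ has $P_Ng'\le g_0-\gamma/8$. Since $P_Ne\to0$ in probability, $f_{g_0}$ is not an empirical minimizer with probability at least $\gamma/2-o(1)$. Every other model has excess loss at least $\lambda\alpha\gamma/8-o(1)$. Hence 2 fails. □

### H.4 Proof of Theorem C.1

Take $T_1=\lceil T/2\rceil$ and $T_2=T-T_1$. By (3), there are selectors of arbitrarily small rate $\kappa'$ and advantage $\gamma\ge\Delta/2$. Construct $\Phi$ on $\mathcal D^{T_1}$ as in Lemma G.3, with tolerance $\delta$ in Lemma G.2.

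The variables $(F_b-\bar F_b)(X_{[b]})$ are bounded and stationary. Since $\mathcal T$ is trivial, backward martingale convergence shows that their covariances vanish at large lags. Their average thus converges to $\gamma$ in probability, and $\mathbb P(\Lambda(X_{1:T_1})\ge\Delta/4)\ge1-\delta-o(1)$.

Set $g=\max\{0,1-4\Phi/\Delta\}$. This function is $16/\Delta$-Lipschitz for large $T$, and

$$\mathbb E\,P_Ng\le\delta+o(1),\qquad\mathbb E\,Pg\ge1-4\delta/\Delta-o(1).$$

Apply Lemma E.1 to $1-g$, as in part 2 of Lemma G.3. Let $\delta$, $\kappa$ and $\kappa'/\kappa$ decrease slowly with $T$. We obtain sets $\mathcal A_T$ of such functions with entropy $o(N_TT)$ and $\mathbb E\max_{\mathcal A_T}(P-P_N)g\to1$. After discarding every $g$ with $Pg<1/2$, we still have $\min_{\mathcal A_T}P_Ng\to0$ in probability.

Choose a Markov model $q$ of fixed order, with positive probabilities, such that $\mathcal L_{\rm out}(q)\le h+\epsilon/2$ for large $T$. Its token losses lie in some interval $[0,A]$. Choose $\beta$ such that $\lambda'=\log\sum_a\exp(\beta\zeta_a)\ge\max\{2A,16\}$.

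Repeat the construction of Lemma H.1, using the logits of $q$ in place of zero and $\beta\zeta$ in place of $\zeta$. An edit switches at most $16/\Delta+1$ positions, so the models are $(K,B)$-stable with constants independent of $T$. They satisfy

$$\frac{\lambda'}4g-e'\le\ell_{f_g}-\ell_q\le\frac{\lambda'}2g+e',$$

where $e'\ge0$ does not depend on $g$ and $Pe'\to0$.

Add the model of the constant $g_0=\epsilon/(2\lambda')$, assuming $\epsilon\le1$ without loss of generality. Its out-of-sample loss is at most $h+\epsilon$ for large $T$. Its training loss exceeds that of $q$ by at least $\epsilon/8-o(1)$ in probability, while the smallest training loss exceeds that of $q$ by at most $o(1)$. With probability tending to one, ERM therefore selects some $g\in\mathcal A_T$. Every such model has $\mathcal L_{\rm out}\ge h+\lambda'/8-o(1)\ge h+1$. □

# I Convergence of the training mixture

We prove the four parts of Theorem 4.1. In parts 1 to 3, necessity uses Theorem 3.4 and sufficiency uses (1) and (3). It remains to study $\tau$.

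**Part 1.** If $\mathcal T$ is trivial, then $\tau=0$. Otherwise, $p^{\mathcal T}_m$ is not constant for some $m$, so $\tau(1,m)>0$. Restricting a coupling to blocks gives $\tau(1,T)\ge\frac mT\lfloor T/m\rfloor\,\tau(1,m)$. Jensen's inequality in the dual formula, conditional on the first task, gives $\tau(N,T)\ge\tau(1,T)/N$. Hence $\tau(N,T)$ does not vanish for fixed $N$.

**Part 2.** Suppose that $\Delta=0$ and the task is almost periodic. Fix $m$ and $\epsilon>0$, and write $\nu=p^{\mathcal T}_m$. Each coordinate of $\nu$ is an $L^2$ limit of finite combinations of eigenfunctions, so the orbit $\{\nu\circ S^t\}$ is precompact. Approximating a finite net of this orbit by simple functions gives a $\mathcal T$-measurable $Z$, with finitely many values $M$, such that

$$\sup_t\ \mathbb E\,\big\|\nu\circ S^t-\mathbb E[\nu\circ S^t\mid Z]\big\|_1\le\epsilon .$$

Let $q^Z$ have independent blocks with laws $\mathbb E[\nu\circ S^{(b-1)m}\mid Z]$. Lemma F.2 and a blockwise coupling give $\mathbb E\,\bar d(p^{\mathcal T}_T,q^Z)\le\Delta_m+m/T+\epsilon$. The empirical law of $Z$ is within expected total variation $\frac12\sqrt{M/N}$ of its true law. By convexity of $\bar d$,

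$$\tau(N,T)\le2(\Delta_m+m/T+\epsilon)+\tfrac12\sqrt{M/N}.$$

Since $\Delta_m$ and $\epsilon$ can be made arbitrarily small, $\tau(N_T,T)\to0$ whenever $N_T\to\infty$.

For the converse, we use the Koopman–von Neumann decomposition [Eisner et al., 2015]. The closed span of the eigenfunctions in $L^2(\mathcal T)$ is $L^2(\mathcal K)$ for a $\sigma$-field $\mathcal K\subset\mathcal T$. Every real $g\in L^2(\mathcal T)$ orthogonal to this span satisfies $\frac1n\sum_{t=0}^{n-1}|\mathbb E[g\cdot g\circ S^t]|\to0$.

If the task is not almost periodic, take a nonzero $g=\mathbf 1_A-\mathbb E[\mathbf 1_A\mid\mathcal K]$ with $A\in\mathcal T$. After shifting $g$ and possibly changing its sign, there are $m$ and $u\in\mathrm{Lip}_m$ with $c=\mathbb E[g(X)\,u(X_{1:m})]>0$. With $n=\lfloor T/m\rfloor$, set

$$\Lambda(x)=\frac mT\sum_{b=1}^ng(S^{(b-1)m}X)\,u(x_{[b]}).$$

This function is 1-Lipschitz and $\mathcal T$-measurable, and $\mathbb E\,p^{\mathcal T}_T\Lambda=cnm/T$. For every fixed $x$,

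$$\mathbb E\,\Lambda(x)^2\le\epsilon_T:=\frac2n\sum_{t=0}^{nm-1}\big|\mathbb E[g\cdot g\circ S^t]\big|\longrightarrow0 .$$

Let $\Lambda_j$ be this function for the $j$-th training sequence. Testing against $\max_j\Lambda_j$ gives $\tau(N,T)\ge cnm/T-\sqrt{N\epsilon_T}$. Thus $\tau$ does not vanish when $N_T\to\infty$ slowly enough.

**Part 3.** We use the soft covering argument of Han and Verdú [1993]. Let $p'$ be the restriction of $p^{\mathcal T}_T$ to the set where $p^{\mathcal T}_T\le e^ap^\star_\infty$. Then $\mathbb E\,p'(x)^2\le e^ap^\star_\infty(x)^2$. An average of $N$ independent copies of $p'$ is therefore within expected $\ell_1$ distance $\sqrt{e^a/N}$ of its mean. Bounding the omitted mass by (5) gives

$$\tau(N,T)\le\frac12\sqrt{e^a/N}+\frac{I(X_{1:T};\mathcal T)+1}a .$$

The choice $a=\frac12\log N$ proves the stated sufficient condition. By (4), some subexponential $N_T$ satisfies it.

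**Part 4.** We use Theorem B of Austin [2018], with its two tolerances set equal. For every $\epsilon>0$ there is a $c_\epsilon$ with the following property. Let $\mu$ be a law on $A^n$, for any finite $A$, and let $E$ be the sum of its marginal entropies minus its entropy. Then $\mu$ is a mixture of $M\le c_\epsilon e^{c_\epsilon E}$ laws $\mu_z$. Apart from one component of weight below $\epsilon$, these satisfy

$$\bar d(\nu,\mu_z)\le\epsilon+\frac{1200}{\epsilon n}\,\mathrm{KL}(\nu\|\mu_z)\qquad\text{for all }\nu .$$

Fix $m$ with $c_\epsilon I_m/m\le c/2$. Ignoring fewer than $m$ final tokens changes a Lipschitz gap by at most $2m/T$, so we may assume $T=nm$. Apply the theorem to the law of $X_{1:T}$ with $A=\mathcal D^m$. We have $E\le nI_m$, and hence $M\le c_\epsilon e^{cT/2}$. The transport distance over blocks dominates the one over tokens.

Attach a component label $Z$ to each training sequence, and repeat the proof of Lemma G.1 with $Z$ in place of the task. The maximizing function satisfies $I(F;X_{1:T}\mid Z)\le C/N$ for a uniformly chosen sequence. Applying the inequality above to $\nu=\operatorname{Law}(X_{1:T}\mid F,Z)$ gives

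$$G(N,T,C)\le2\epsilon+\frac{1200\,m}\epsilon\cdot\frac C{NT}+\frac12\sqrt{\frac MN}.$$

For $N\ge e^{cT}$ and $C=o(NT)$, the last two terms vanish. Let $\epsilon\to0$ and apply (7). □
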